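\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\calF}{\mathcal F}
\newcommand{\calL}{\mathcal L}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\sfP}{\mathsf P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A Critical Observation Horizon for the Population Stationary Density of Basic Affine Jump-Diffusions with Random Jump Intensities}
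\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long a panel of basic affine jump-diffusions (BAJD)
must be observed in order to estimate its population stationary density at the
parametric rate. The $n$ independent trajectories start from the same point
and are observed continuously on a fixed interval $[0,T]$. Their jump
intensities are random effects with an arbitrary unknown density on
$(0,\infty)$. The drift and diffusion parameters $a,b,\sigma>0$ are known and
satisfy $4a>\sigma^2$. For every known jump-size density with finite mean, we
identify a finite horizon $T_*$ such that the minimax mean integrated squared
error is of order $1/n$ if $T\geq T_*$, and equals $n^{-T/T_*+o(1)}$ if
$T<T_*$. When the jump sizes have an exponential moment, we find the exact
order, including the logarithmic factor. For exponential jumps with rate
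$\lambda\neq2b/\sigma^2$, one has
$T_*=\log(2b/(\lambda\sigma^2))/(2b-\lambda\sigma^2)$, and the order below
$T_*$ is $n^{-T/T_*}(\log n)^{-1/2-2a/\sigma^2}$. An explicit example shows
that the exponent $T/T_*$ is already forced by vanishing smooth perturbations
of any intensity density. The threshold and the exponent extend to unknown
jump-size densities in classes with uniform moment bounds. The slow regime is
due to large intensities: on a fixed compact support, the rate is $1/n$ for
every $T>0$.
\end{abstract}

\noindent\textbf{Keywords:} Basic affine jump-diffusion process; random
effects; stationary density; minimax lower bound; Poisson mixture; analytic
continuation; exponential jumps; Erlang jumps.

\noindent\textbf{Mathematics Subject Classification 2020:} 62G07; 62C20;
62M05; 60J76.

\section{Introduction}

The long-run behavior of a population of ergodic processes is described by the
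mixture of the individual invariant distributions. A short panel that starts
away from equilibrium contains no draw from this mixture. The equilibrium must
then be inferred through the dynamics, although no individual parameter can be
estimated consistently.

We study this problem for the basic affine jump-diffusion (BAJD) of Duffie and
G\^arleanu \cite{DG},
\[
\dd Y_t=(a-bY_t)\dd t+\sigma\sqrt{Y_t}\dd W_t+\dd J_t,\quad t\geq0,
\]
in which a Cox-Ingersoll-Ross diffusion \cite{CIR} receives the positive jumps
of a compound Poisson process $J$. For a fixed jump intensity, the invariant
distribution and the ergodicity of this process are well understood; see
\cite{BBKP,JRT,KM}.

Fathallah \cite{F} recently introduced a population version in which each of
$n$ trajectories has its own random intensity $C_i$. He estimates the density
of the $C_i$ by Bernstein polynomials and, for Gamma jumps and known $a$ and
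$b$, deduces a consistent estimator of the population stationary \emph{mean}
\cite[Proposition 3.2]{F}. His limits let the horizon $T$ tend to infinity
before $n$. The intensities lie in $[0,1]$, and unbounded intensities are
brought into the Bernstein framework by the map $c\mapsto c/(1+c)$
\cite[Remark 2.2]{F}. We ask how far the result on the stationary mean can be
strengthened. Can the whole stationary \emph{density} be estimated, with $T$
fixed, and at what rate?

The informative statistics are the jump counts, which follow a Poisson
mixture. Recovering a mixing density from such counts is severely ill-posed,
with logarithmic rates for fixed $T$; see \cite{CGC,RR}, and \cite{LK} for
recent minimax results on binomial mixtures. The methods closest to ours come
instead from the problem of unseen species, which goes back to Good and
Toulmin \cite{GT} and was revisited in \cite{Er}, and from population recovery
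\cite{DOS,MS,PSW}. For certain scalar functionals in these problems,
Polyanskiy, Suresh and Wu \cite{PSW} and Polyanskiy and Wu \cite{PW} found a
transition from the parametric rate to slower polynomial rates, which they
determined up to logarithmic factors. We know of no earlier minimax result for
the population stationary density of the BAJD.

Our main result is Theorem~\ref{thm:main}. Suppose that $a,b,\sigma$ and the
jump-size density are known, that $4a>\sigma^2$, and that the jump sizes have
a finite mean. Let $\Psi$ be the contribution of a unit jump intensity to the
Laplace exponent of the invariant distribution, and set
\[
\rho(\xi):=\re\frac1{\Psi(\ii\xi)},\qquad
T_*:=\sup_{\xi\neq0}\frac1{2\rho(\xi)}.
\]
Then $0<T_*<\infty$. The minimax mean integrated squared error (MISE) over all
intensity densities on $(0,\infty)$ is of order $1/n$ when $T\geq T_*$, and
equals $n^{-T/T_*+o(1)}$ when $T<T_*$. In the second case, if the jump sizes
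have an exponential moment, its exact order is
\[
\frac1{\log n}\int_{\R}\frac{n^{-2T\rho(\xi)}}{(1+\xi^2)^{2a/\sigma^2}}\dd\xi .
\]
Thus the limit $T\to\infty$ can be replaced by a finite horizon, and no
shorter horizon gives the parametric rate. The Brownian term is what makes
$T_*$ finite: one has $T_*\to\infty$ as $\sigma\to0$.

Several ingredients are borrowed. The unbiased estimator used for $T\geq T_*$
is that of \cite{GT} at a complex argument. The passage from tangent discs to
half-planes, and the use of exponentials of a M\"obius map as least favorable
perturbations, follow \cite{PSW,PW}. Below $T_*$, our estimator is a version of
Carleman's continuation formula \cite{Ai}. The additional difficulty here is
that a Laplace transform must be estimated along the whole curve
$\xi\mapsto\Psi(\ii\xi)$, which reaches the boundary of the domain of
analyticity at $\xi=0$. This point can determine the rate, as
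Corollary~\ref{cor:erlang} shows. We treat it without logarithmic loss by a
square-sum bound for oscillatory integrals and by perturbations localized in
both intensity and frequency.

Section~\ref{sec:general} proves the minimax theorem for a general jump-size
density, gives the smooth example, and then allows the jump-size density to be
unknown. Section~\ref{sec:gamma} evaluates the horizon and the rate for
exponential jumps and in an Erlang case. Four lemmas are proved in
Appendix~\ref{app:lemmas}, and the classical results that we use are stated in
Appendix~\ref{app:tools}.

\section{Minimax theory for an arbitrary jump-size density}
\label{sec:general}

\subsection{The random-effect model}

Write $\R_{++}:=(0,\infty)$ and $\mathbb N:=\{0,1,2,\ldots\}$, and let
$\|\cdot\|$ be the norm of $L^2(\R)$. The relation $x_n\lesssim y_n$ means that
$x_n\leq Ky_n$ for all large $n$, where $K$ depends only on $a,b,\sigma,T$ and
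the jump-size density, unless stated otherwise. We write $x_n\asymp y_n$ when
both $x_n\lesssim y_n$ and $y_n\lesssim x_n$ hold. For $h\in L^1(\R_{++})$, set
\[
\calL h(s):=\int_0^\infty e^{-sc}h(c)\dd c\quad(\re s\geq0),\qquad
\sfP h(r):=\int_0^\infty e^{-cT}\frac{(cT)^r}{r!}h(c)\dd c\quad(r\in\mathbb N).
\]

The data are the paths on a fixed interval $[0,T]$, $T>0$, of
\[
\dd Y^{(i)}_t=(a-bY^{(i)}_t)\dd t+\sigma\sqrt{Y^{(i)}_t}\dd W^{(i)}_t
+\dd J^{(i)}_t,\quad Y^{(i)}_0=y_0>0,\quad i=1,\ldots,n.
\]
The following two assumptions are in force throughout.

\begin{assumption}\label{ass:pop}
The intensities $C_1,\ldots,C_n$ are i.i.d.\ with an unknown density $f$ in the
class $\calF$ of all probability densities on $\R_{++}$. Given the intensities,
the processes $W^{(i)}$ and $J^{(i)}$ are all independent, $W^{(i)}$ is a
standard Brownian motion, and $J^{(i)}$ is a compound Poisson process with
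L\'evy measure $C_iq(z)\dd z$.
\end{assumption}

\begin{assumption}\label{ass:par}
The parameters $a,b,\sigma\in\R_{++}$ are known and $4a>\sigma^2$. The
jump-size density $q$ on $\R_{++}$ has a finite mean $\mu_1$. It is known,
except in Subsection~\ref{sec:unknown}.
\end{assumption}

The number $N^{(i)}_T$ of jumps of the $i$-th path is observed and has
distribution $\sfP f$. Given this count, the law of the path does not depend
on $C_i$; compare \cite[Proposition 2.1]{F}. Hence the counts are sufficient
for $f$.

\subsection{The stationary density and the critical horizon}

Set $\alpha:=2a/\sigma^2>1/2$ and $\beta:=2b/\sigma^2$. By
\cite[Theorem 2.4(i)]{BBKP}, conditionally on $C_i=c$, the variable
$Y^{(i)}_t$ converges in law as $t\to\infty$ to the unique invariant
distribution, whose Laplace transform at $u\geq0$ is
\begin{equation}\label{eq:laplace}
(1+u/\beta)^{-\alpha}e^{-c\Psi(u)},\qquad
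\Psi(u):=\int_0^u\frac{1-\calL q(v)}{bv+\sigma^2v^2/2}\dd v .
\end{equation}
With $\overline Q(x):=\int_x^\infty q(z)\dd z$, define
\begin{equation}\label{eq:nu}
\nu(x):=\frac2{\sigma^2}\int_0^1\overline Q(tx)e^{-\beta(1-t)x}\dd t,\qquad
\Lambda:=\int_0^\infty\nu(x)\dd x,\qquad m_1:=\frac{\mu_1}b .
\end{equation}
The first part of the next lemma is a special case of the L\'evy-Khintchine
description in \cite{KM}. The lemmas of this section are all proved in
Appendix~\ref{app:lemmas}.

\begin{lemm}\label{lem:structure}
\begin{enumerate}
\item[(i)] One has $0<\nu\leq2/\sigma^2$, $\int_0^\infty x\nu(x)\dd x=m_1$,
$\Lambda\leq2/\sigma^2+m_1$, and
$\Psi(u)=\int_0^\infty(1-e^{-ux})\nu(x)\dd x$. This formula extends $\Psi$ and
the Laplace transform in \eqref{eq:laplace} to $\re u\geq0$.
\item[(ii)] For real $\xi\neq0$, write
$w(\xi):=1/\Psi(\ii\xi)=\rho(\xi)+\ii\omega(\xi)$. Then $w$ is continuous,
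$\rho$ is even, $\omega$ is odd, $|w(\xi)|\lesssim1+1/|\xi|$, and
$\rho_*:=\inf_{\xi\neq0}\rho(\xi)$ belongs to $[1/(2\Lambda),1/\Lambda]$.
\item[(iii)] If $q$ has an exponential moment, that is,
$\int e^{\varepsilon z}q(z)\dd z<\infty$ for some $\varepsilon>0$, then $\rho$
extends real-analytically to a neighborhood of $0$, and
$\omega(\xi)=-1/(m_1\xi)+O(|\xi|)$ as $\xi\to0$.
\end{enumerate}
\end{lemm}

The \emph{critical horizon} is
\begin{equation}\label{eq:Tstar}
T_*:=\frac1{2\rho_*}
=\sup_{\xi\neq0}\frac{|\Psi(\ii\xi)|^2}{2\re\Psi(\ii\xi)}\in[\Lambda/2,\Lambda].
\end{equation}
The conditional invariant distribution is a Gamma law convolved with a compound
Poisson law, so it has a density $p_c$. Since $\Psi$ is bounded, $p_c$ is
square integrable exactly when $\alpha>1/2$, which explains the condition
$4a>\sigma^2$. The population stationary density and the minimax MISE are
\[
p_f:=\int_0^\infty p_c\,f(c)\dd c,\qquad
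R_n(T):=\inf_{\widehat p}\sup_{f\in\calF}\E_f\|\widehat p-p_f\|^2,
\]
where the infimum runs over all $L^2(\R)$-valued estimators based on the $n$
paths. One has
$\int e^{-\ii\xi x}p_f(x)\dd x=(1+\ii\xi/\beta)^{-\alpha}\calL f(1/w(\xi))$.
Plancherel's theorem therefore gives
\begin{equation}\label{eq:plancherel}
\|p_{f_1}-p_{f_0}\|^2=\int\bigl|\calL(f_1-f_0)(1/w(\xi))\bigr|^2M(\mathrm d\xi),
\qquad M(\mathrm d\xi):=\frac{\mathrm d\xi}{2\pi(1+\xi^2/\beta^2)^{\alpha}},
\end{equation}
and $M_0:=M(\R)$ is finite. From now on,
\[
L:=T\log n\geq1,\qquad\theta:=\frac1{2T},\qquad\text{so that}\quad
e^{-2L\theta}=n^{-1},\quad e^{-2L\rho_*}=n^{-T/T_*}.
\]
Both bounds will be expressed through the quantities
\[
E_j:=\{\xi\neq0:\ j-1\leq|\omega(\xi)|<j\},\qquad
A_j:=\int_{E_j}e^{-2L\rho(\xi)}M(\mathrm d\xi),\qquad j\geq1.
\]
For $\varepsilon>0$, the nonempty open set $\{\rho<\rho_*+\varepsilon\}$ meets
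some $E_j$ in a set of positive measure. Hence there are an index
$j_\varepsilon$ and a constant $\kappa_\varepsilon>0$, both independent of $n$,
such that
\begin{equation}\label{eq:fixed-index}
A_{j_\varepsilon}\geq\kappa_\varepsilon e^{-2L(\rho_*+\varepsilon)}.
\end{equation}

\subsection{Estimation of the population stationary density}

If $N\sim\operatorname{Poisson}(cT)$ and $z\in\mathbb C\setminus\{0\}$, then
\begin{equation}\label{eq:GT}
\E_c\Bigl(1-\frac1{Tz}\Bigr)^N=e^{-c/z},\qquad\text{and}\qquad
\Bigl|1-\frac1{Tz}\Bigr|\leq1\iff\re z\geq\theta .
\end{equation}
Thus $e^{-c/w}$ has a bounded unbiased estimator when $\re w\geq\theta$. We
reach the remaining values of $w$ by a Cauchy integral. Set
$\theta':=(\rho_*+\theta)/2$. For $w=\rho+\ii\omega$ with $\rho\geq\rho_*$ and
for $r\in\mathbb N$, define $\phi_w(r):=(1-1/(Tw))^r$ if $\rho\geq\theta$. If
$\rho<\theta$, define
\begin{equation}\label{eq:phi}
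\phi_w(r):=\frac1{2\pi\ii}\int_{\re z=\tau}\Bigl(1-\frac1{Tz}\Bigr)^rK_w(z)\dd z,
\qquad
K_w(z):=\frac{U(z)}{U(w)}\,\frac{e^{L(z-w)+(z-w)^2}}{z-w},
\end{equation}
where the line is oriented upward and
\begin{align}
\tau&=\theta+1/L,& U(z)&=1,&&\text{if }\theta'<\rho<\theta,\label{eq:crude}\\
\tau&=\theta,& U(z)&=z(z-\theta),&&\text{if }\rho\leq\theta'.\label{eq:sharp}
\end{align}
The estimator $\widehat p_{n,T}$ is the real part of the function in $L^2(\R)$
whose Fourier transform is
\begin{equation}\label{eq:estimator}
\xi\longmapsto(1+\ii\xi/\beta)^{-\alpha}\,
\frac1n\sum_{i=1}^n\phi_{w(\xi)}\bigl(N^{(i)}_T\bigr).
\end{equation}

In case \eqref{eq:sharp}, the bias and $\phi_w$ itself turn out to be
oscillatory integrals of the same form. The two zeros of $U$ supply the factor
$y$ in the next lemma.

\begin{lemm}\label{lem:osc}
Let $x\in[0,\theta]$ and $\zeta\geq0$, and let $\varphi:\R_{++}\to\R$ satisfy
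$\varphi'(y)=L-\zeta/(x^2+y^2)$. For $j\geq1$, set
\[
V_j:=\frac1j\sup_I\Bigl|\int_Iye^{\ii\varphi(y)}\dd y\Bigr|,
\]
where $I$ runs over the subintervals of $(j-1,j)$. Then $V_j\leq1$ and
$\sum_{j=1}^nV_j^2/j\leq K/L$, where $K$ depends only on $T$.
\end{lemm}

\begin{prop}\label{prop:upper}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, the following hold.
\begin{enumerate}
\item[(i)] If $T\geq T_*$, then
$\sup_{f\in\calF}\E_f\|\widehat p_{n,T}-p_f\|^2\leq M_0/n$.
\item[(ii)] If $T<T_*$ and $L\geq1$, then
$R_n(T)\leq KM_0(L^2+T_*^2)\,n^{-T/T_*}$, where $K$ depends only on $T$.
\item[(iii)] If $T<T_*$, then
$\sup_{f\in\calF}\E_f\|\widehat p_{n,T}-p_f\|^2\lesssim L^{-1}\sup_{j\geq1}jA_j$.
\end{enumerate}
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:upper}]
\textbf{Step 1: Bias and variance.}
Let $B_w(c):=\E_c\phi_w(N)-e^{-c/w}$. Plancherel's theorem, the bias-variance
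decomposition at each frequency, Jensen's inequality and Tonelli's theorem give
\begin{equation}\label{eq:bv}
\E_f\|\widehat p_{n,T}-p_f\|^2\leq
\sup_{c>0}\int|B_{w(\xi)}(c)|^2M(\mathrm d\xi)
+\frac1n\sup_{r\in\mathbb N}\int|\phi_{w(\xi)}(r)|^2M(\mathrm d\xi).
\end{equation}
By \eqref{eq:GT}, the frequencies with $\rho\geq\theta$ contribute at most
$M_0/n$. If $T\geq T_*$, there are no others, and (i) follows.

Now let $T<T_*$ and $\rho<\theta$. By \eqref{eq:GT} and Fubini's theorem,
$\E_c\phi_w(N)=\frac1{2\pi\ii}\int_{\re z=\tau}e^{-c/z}K_w(z)\dd z$. In the
strip $0<\re z\leq\tau$, one has $|e^{-c/z}|\leq1$, and $K_w$ has Gaussian decay
in $\im z$ and a single pole, at $w$, with residue $1$. We move the line to
$\re z=\varepsilon<\rho$ and let $\varepsilon\downarrow0$. Dominated
convergence yields
\begin{equation}\label{eq:bias}
B_w(c)=\frac1{2\pi\ii}\int_{\re z=0}e^{-c/z}K_w(z)\dd z .
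\end{equation}

\medskip\noindent
\textbf{Step 2: A bound without cancellation.}
Take $(\tau,U)$ as in \eqref{eq:crude} and any $\rho\in[\rho_*,\theta)$. Then
$|z-w|\geq1/L$ in \eqref{eq:phi} and $|z-w|\geq\rho_*=1/(2T_*)$ in
\eqref{eq:bias}. Taking absolute values under both integrals, and using
$e^{2L\theta}=n$, we obtain
\[
|B_w(c)|^2+n^{-1}|\phi_w(r)|^2\leq K(L^2+T_*^2)e^{-2L\rho},
\]
with $K$ depending only on $T$. The estimator that uses this choice at every
frequency with $\rho<\theta$ proves (ii). For $\widehat p_{n,T}$, the same bound
shows that the frequencies with $\theta'<\rho<\theta$ contribute
$O(L^2e^{-2L\theta'})$ to \eqref{eq:bv}.

\medskip\noindent
\textbf{Step 3: The frequencies with $\rho\leq\theta'$.}
For $x\in\{0,\theta\}$, one has $U(x+\ii y)=\ii y(\ii y+2x-\theta)$. Hence
\[
K_w(x+\ii y)=e^{L(x-w)}e^{\ii Ly}\,y\,m(y),\qquad
m(y):=\frac{\ii(\ii y+2x-\theta)}{w(w-\theta)}\,
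\frac{e^{(x+\ii y-w)^2}}{x+\ii y-w}.
\]
Since $\rho_*\leq\rho\leq\theta'$, we have $|w(w-\theta)|\gtrsim(1+|\omega|)^2$
and $|x+\ii y-w|\gtrsim1$. Together with
$1+|y|\leq(1+|\omega|)(1+|y-\omega|)$, this gives
\begin{equation}\label{eq:amplitude}
|m(y)|+|m'(y)|\lesssim
\frac{(1+|y|)(1+|y-\omega|)}{(1+|\omega|)^2}e^{-(y-\omega)^2}
\lesssim\frac{e^{-|y-\omega|}}{1+|y|}.
\end{equation}
Moreover, $e^{-c/(\ii y)}=e^{\ii c/y}$ and
$1-1/(T(\theta+\ii y))=-e^{-2\ii\arctan(y/\theta)}$. Therefore each of
$|B_w(c)|$ and $n^{-1/2}|\phi_w(r)|$ has the form
\[
X(w):=\frac{e^{-L\rho}}{2\pi}\Bigl|\int_\R ye^{\ii\varphi(y)}m(y)\dd y\Bigr|.
\]
In the first case, $x=0$ and $\varphi(y)=Ly+c/y$. In the second, $x=\theta$ and
$\varphi(y)=Ly-2r\arctan(y/\theta)$. Both phases are odd, do not depend on $w$,
and satisfy the hypothesis of Lemma~\ref{lem:osc}, with $\zeta=c$ and
$\zeta=2r\theta$, respectively.

Let $w=w(\xi)$ with $\xi\in E_l$. Integration by parts and \eqref{eq:amplitude}
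give
\[
\Bigl|\int_{j-1}^jye^{\ii\varphi(y)}m(y)\dd y\Bigr|
\leq jV_j\Bigl(|m(j)|+\int_{j-1}^j|m'(y)|\dd y\Bigr)\lesssim V_je^{-|j-l|}.
\]
As $\varphi$ is odd, the same bound holds on $(-j,1-j)$. By the Cauchy-Schwarz
inequality, $X(w)^2\lesssim e^{-2L\rho}\sum_jV_j^2e^{-|j-l|}$, and so
\begin{equation}\label{eq:double}
\int_{\{\rho\leq\theta'\}}X(w(\xi))^2M(\mathrm d\xi)
\lesssim\sum_{j\geq1}V_j^2\sum_{l\geq1}e^{-|j-l|}A_l .
\end{equation}
Set $\overline A:=\sup_llA_l$. The inner sum is at most
$\overline A\sum_le^{-|j-l|}/l\lesssim\overline A/j$. By Lemma~\ref{lem:osc},
the terms with $j\leq n$ contribute $O(\overline A/L)$, uniformly in $c$ and
$r$. Since $V_j\leq1$, the terms with $j>n$ contribute at most a constant times
\[
M_0e^{-n/2}+M\{\xi:|\omega(\xi)|\geq n/2-1\}\lesssim n^{-1},
\]
where we used $|w(\xi)|\lesssim1+1/|\xi|$.

Altogether, the risk is $O(\overline A/L+L^2e^{-2L\theta'}+n^{-1})$. By
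\eqref{eq:fixed-index} with $\varepsilon<\theta'-\rho_*$, the last two terms are
negligible. This proves (iii).
\end{proof}

\subsection{Minimax lower bound}

The first lemma is Le Cam's two-point bound in the form that we need. The
second provides a perturbation of the intensity density whose effect on the
stationary density is visible on $E_j$.

\begin{lemm}\label{lem:two}
If $f_0,f_1\in\calF$ satisfy
$\chi^2(f_1,f_0):=\sum_r(\sfP f_1(r)-\sfP f_0(r))^2/\sfP f_0(r)\leq1/n$, then
\[
\inf_{\widehat p}\max_{k=0,1}\E_{f_k}\|\widehat p-p_{f_k}\|^2
\geq\tfrac1{12}\|p_{f_1}-p_{f_0}\|^2 .
\]
Moreover, $R_n(T)\gtrsim1/n$ for every $T>0$, even if $\calF$ is replaced by the
densities supported in any fixed nondegenerate interval.
\end{lemm}

\begin{lemm}\label{lem:packet}
Let $1\leq j\leq L$ and
\[
H(w):=\frac{w\,e^{-Lw}}{j\,(1+w-\ii j)^4}.
\]
There are a complex-valued $h\in L^1(\R_{++})$ and a positive function $g$ on
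$\R_{++}$ with $1/2\leq\int g\leq1$, such that $\calL h(1/w)=H(w)$ for
$\re w>0$, and
\[
\int_0^\infty h(c)\dd c=0,\qquad
\Bigl(\int_0^\infty|h(c)|\dd c\Bigr)^2\leq\frac{KL}j,\qquad
\sum_{r\geq0}\frac{|\sfP h(r)|^2}{\sfP g(r)}\leq\frac{KL}{jn},
\]
where $K$ depends only on $T$.
\end{lemm}

\begin{prop}\label{prop:lower}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, if $T<T_*$, then
$R_n(T)\gtrsim L^{-1}\max_{1\leq j\leq L}jA_j$.
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
Fix $j\leq L$ and take $H,h,g,K$ from Lemma~\ref{lem:packet}. Since
$\calL h=\calL(\re h)+\ii\calL(\im h)$, one of the real functions $\re h$ and
$\im h$, say $h_0$, satisfies
\[
\int|\calL h_0(1/w(\xi))|^2M(\mathrm d\xi)\geq\frac14\int|H(w(\xi))|^2M(\mathrm d\xi).
\]
Set $h_1:=(j/(8KL))^{1/2}h_0$, $Z:=\int(g+|h_1|)\in[1/2,2]$, and
\[
f_0:=\frac{g+|h_1|-h_1}Z,\qquad f_1:=\frac{g+|h_1|+h_1}Z .
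\]
These are probability densities, because $\int h_1=0$. As $f_0\geq g/Z$,
\[
\chi^2(f_1,f_0)\leq\frac4Z\sum_r\frac{\sfP h_1(r)^2}{\sfP g(r)}\leq\frac1n .
\]
Lemma~\ref{lem:two} and \eqref{eq:plancherel} now give
$R_n(T)\gtrsim(j/L)\int|H(w(\xi))|^2M(\mathrm d\xi)$.

On $E_j\cap\{\omega\geq0,\ \rho\leq\theta\}$, one has $|1+w-\ii j|\leq2+\theta$
and $|w|\geq\max(\rho_*,j-1)\gtrsim j$. Hence $|H(w)|\gtrsim e^{-L\rho}$ there.
By symmetry, $E_j\cap\{\omega\geq0\}$ carries at least half of $A_j$, while
$\{\rho>\theta\}$ carries at most $M_0/n$. Consequently,
\[
R_n(T)\gtrsim\frac jL\Bigl(\frac{A_j}2-\frac{M_0}n\Bigr),
\]
uniformly in $j\leq L$. Since also $R_n(T)\gtrsim1/n$, the result follows.
\end{proof}

\subsection{The minimax rate}

We can now combine the two bounds.

\begin{Theo}\label{thm:main}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, fix $T>0$, define $T_*$ by
\eqref{eq:Tstar}, and let $n\to\infty$.
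\begin{enumerate}
\item[(i)] If $T\geq T_*$, then $R_n(T)\asymp n^{-1}$.
\item[(ii)] If $T<T_*$, then $R_n(T)=n^{-T/T_*+o(1)}$.
\item[(iii)] If $T<T_*$ and $q$ has an exponential moment, then
\begin{equation}\label{eq:exact}
R_n(T)\asymp\frac1{\log n}\int_\R\frac{n^{-2T\rho(\xi)}}{(1+\xi^2)^{\alpha}}\dd\xi .
\end{equation}
\end{enumerate}
The estimator $\widehat p_{n,T}$ attains the orders in (i) and (iii).
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:upper}(i) and Lemma~\ref{lem:two}.
Part (ii) follows from Proposition~\ref{prop:upper}(ii),
Proposition~\ref{prop:lower} and \eqref{eq:fixed-index}. The integral in
\eqref{eq:exact} is of order $\sum_jA_j$. By
Propositions~\ref{prop:upper}(iii) and~\ref{prop:lower}, it thus suffices to
show that
\begin{equation}\label{eq:three}
\sup_{j\geq1}jA_j\asymp\max_{j\leq L}jA_j\asymp\sum_{j\geq1}A_j .
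\end{equation}
For any fixed $j_0$, the parts of these three quantities with $j\leq j_0$ have
the same order. We compare their tails, that is, their parts with $j>j_0$.

The function $\omega$ is bounded outside every neighborhood of $0$. Hence
Lemma~\ref{lem:structure}(iii) gives, for $j>j_0$ with $j_0$ large,
\[
\Bigl\{j-\tfrac34\leq\frac1{m_1|\xi|}\leq j-\tfrac14\Bigr\}\subset E_j\subset
\Bigl\{j-2\leq\frac1{m_1|\xi|}\leq j+1\Bigr\}.
\]
Thus $M(E_j)\asymp j^{-2}$, and $|\xi|\asymp1/j$ on $E_j$. Since $\rho$ is even
and analytic near $0$, there are three cases. In each of them, we enlarge $j_0$
if necessary.

If $\rho(0)>\rho_*$, there is $\varepsilon>0$ such that
$A_j\lesssim j^{-2}e^{-2L(\rho_*+2\varepsilon)}$ for $j>j_0$. By
\eqref{eq:fixed-index}, the three tails are negligible.

If $\rho=\rho_*$ near $0$, then $A_j\asymp j^{-2}e^{-2L\rho_*}$ for $j>j_0$, and
the three tails are of order $e^{-2L\rho_*}$.

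Otherwise, $\rho(\xi)-\rho_*\asymp\xi^{2d}$ near $0$ for some integer $d\geq1$.
Then, for some $K>0$,
\[
j^{-2}\exp(-KLj^{-2d})\lesssim e^{2L\rho_*}A_j\lesssim j^{-2}\exp(-Lj^{-2d}/K),
\qquad j>j_0 .
\]
The three tails are therefore of order $L^{-1/(2d)}e^{-2L\rho_*}$. For the
supremum and the maximum, this order is reached at
$j=\lceil L^{1/(2d)}\rceil\leq L$. This proves \eqref{eq:three}.
\end{proof}

\begin{rema}\label{rem:main}
\begin{enumerate}
\item One has
$\Lambda=\int_0^\infty(1-\calL q(v))/(bv+\sigma^2v^2/2)\dd v$. This integral
converges because of the term $\sigma^2v^2/2$, and it tends to infinity as
$\sigma\downarrow0$. By \eqref{eq:Tstar}, so does $T_*$.
\item An exact draw from $p_c$ can be generated from the count of one
trajectory, without knowing $c$, if and only if $T\geq\Lambda$. Indeed,
comparing power series in $c$ shows that the law used when $N_T=r$ must have
Laplace transform $(1+u/\beta)^{-\alpha}(1-\Psi(u)/T)^r$. If $T\geq\Lambda$,
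then $1-\Psi/T$ is the transform of the probability measure
$(1-\Lambda/T)\delta_0+T^{-1}\nu(x)\dd x$. If $T<\Lambda$, it is negative for
large $u$. For $T_*\leq T<\Lambda$, estimation at the parametric rate is thus
possible although exact simulation is not.
\item Suppose that $f$ is supported in $[0,c_{\max}]$, as in the standing
assumption of \cite{F}. Use $\phi_w(r)=(1-1/(Tw))^r$ at all frequencies in
\eqref{eq:estimator}. Since $\E_c|1-s/T|^{2N}=\exp\{c(|s|^2/T-2\re s)\}$ and
$|\Psi|\leq2\Lambda$, the MISE is at most $M_0e^{4c_{\max}\Lambda^2/T}/n$. With
Lemma~\ref{lem:two}, the minimax rate on a fixed compact support is $1/n$ for
every $T>0$.
\end{enumerate}
\end{rema}

\subsection{An explicit smooth example}

For unbounded intensities, the Bernstein approach of \cite{F} applies when
$C/(1+C)$ has a density in $C^2([0,1])$. The next theorem shows that this
condition does not restore the rate of Remark~\ref{rem:main}(3), even locally.
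Let $\mathrm J_0$ be the Bessel function of order zero. Given $f_*\in\calF$, set
$\eta:=e^{-\sqrt L}$ and
\[
g_0(c):=\frac{e^{-c/L}}L,\qquad
g_1(c):=g_0(c)\Bigl(1+\frac{\mathrm J_0(2\sqrt{Lc})-e^{-L^2}}2\Bigr),\qquad
f_{k,n}:=(1-\eta)f_*+\eta g_k,\quad k=0,1 .
\]

\begin{Theo}\label{thm:example}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, let $T<T_*$ and
$f_*\in\calF$. Then $f_{0,n},f_{1,n}\in\calF$ and
\begin{equation}\label{eq:local}
\inf_{\widehat p}\max_{k=0,1}\E_{f_{k,n}}\|\widehat p-p_{f_{k,n}}\|^2
\geq n^{-T/T_*-o(1)} .
\end{equation}
If the density of $C/(1+C)$ under $f_*$ belongs to $C^d([0,1])$ for some
$d\in\mathbb N$, then its densities under $f_{0,n}$ and $f_{1,n}$ converge to it
in $C^d([0,1])$. Every finite moment of $f_*$ of positive order is the limit of
the corresponding moments of $f_{0,n}$ and $f_{1,n}$.
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:example}]
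Since $|\mathrm J_0|\leq1$, the function $g_1$ is nonnegative. By
\eqref{eq:bessel} with $s=1/L$, it integrates to one.

Under $g_0$, the conditional law of $C$ given $N_T=r$ is Gamma with shape $r+1$
and rate $T+1/L$. Set $y:=L/(T+1/L)\geq\log n-T^{-2}$. By \eqref{eq:laguerre},
for large $n$,
\[
\Bigl|\frac{\sfP g_1(r)}{\sfP g_0(r)}-1\Bigr|
=\frac{|e^{-y}\mathrm L_r(y)-e^{-L^2}|}2\leq e^{-y/2},\qquad r\in\mathbb N .
\]
As $f_{0,n}\geq\eta g_0$, we obtain
$\chi^2(f_{1,n},f_{0,n})\leq\eta e^{-y}\leq1/n$ for large $n$. On the other
hand, \eqref{eq:bessel} gives
\[
\calL(f_{1,n}-f_{0,n})(s)=\frac\eta{2(Ls+1)}\bigl(e^{-L/(s+1/L)}-e^{-L^2}\bigr).
\]
Fix $\varepsilon>0$ and a nondegenerate compact interval in $\R_{++}$ on which
$\rho\leq\rho_*+\varepsilon$. For $s=1/w(\xi)$ with $\xi$ in this interval,
$L/(s+1/L)=Lw(\xi)+O(1)$ uniformly. By \eqref{eq:plancherel},
$\|p_{f_{1,n}}-p_{f_{0,n}}\|^2$ is at least a constant, depending on
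$\varepsilon$, times $\eta^2L^{-2}e^{-2L(\rho_*+\varepsilon)}$. Since
$\eta^2L^{-2}=n^{-o(1)}$ and $\varepsilon$ is arbitrary, Lemma~\ref{lem:two}
yields \eqref{eq:local}.

Finally, the derivative bound in \eqref{eq:bessel} gives
$|g_k^{(l)}(c)|\leq K_lL^{l}e^{-c/L}$. Because $\eta$ decays faster than every
power of $L$, it follows that
\[
\sup_{c\geq0}(1+c)^{l'}|\eta g_k^{(l)}(c)|\longrightarrow0
\qquad\text{for all }l,l'\in\mathbb N .
\]
This proves the assertion on moments. With $t=c/(1+c)$, the component
$\eta g_k$ is transformed into $(1+c)^2\eta g_k(c)$, and
$\mathrm d/\mathrm dt=(1+c)^2\,\mathrm d/\mathrm dc$. Each derivative of the
transformed component thus vanishes at $t=1$ and tends to zero uniformly on
$[0,1]$. This proves the convergence in $C^d([0,1])$.
\end{proof}

\begin{rema}
The stationary mean does not reveal this obstruction. If $f$ has a finite
second moment, then $b^{-1}(a+\mu_1\sum_iN^{(i)}_T/(nT))$ is an unbiased
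estimator of this mean, with variance $\mu_1^2(\Var C_1+\E C_1/T)/(b^2n)$. For
$f_*$ with a finite second moment, the mean is therefore estimated at the
parametric rate along both sequences of Theorem~\ref{thm:example}, whereas the
density is not.
\end{rema}

\subsection{Unknown jump-size density}
\label{sec:unknown}

The composite estimator of \cite{F} uses a pooled estimate of the Gamma rate.
We now let the whole jump-size density be unknown. We display the dependence on
$q$ by writing $\Psi_q$, $p_{c,q}$, $p_{f,q}$, $T_*(q)$ and $R_n(T,q)$. For a
nonempty class $\calQ$ of jump-size densities, set
\[
T_*(\calQ):=\sup_{q\in\calQ}T_*(q),\qquad
R_n(T,\calQ):=\inf_{\widehat p}\sup_{q\in\calQ}\sup_{f\in\calF}
\E_{f,q}\|\widehat p-p_{f,q}\|^2 .
\]
In this subsection, constants may depend on $\calQ$, but not on $q\in\calQ$.

\begin{Theo}\label{thm:unknown}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, suppose that
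$\inf_{q\in\calQ}\int zq(z)\dd z>0$ and
$\sup_{q\in\calQ}\int z^2q(z)\dd z<\infty$. Then $T_*(\calQ)<\infty$ and, for a
constant $K$ and all $n\geq2$,
\begin{equation}\label{eq:unknown}
\sup_{q\in\calQ}R_n(T,q)\leq R_n(T,\calQ)\leq
2\sup_{q\in\calQ}R_{\lceil n/2\rceil}(T,q)+\frac Kn .
\end{equation}
In particular, $R_n(T,\calQ)\asymp n^{-1}$ if $T\geq T_*(\calQ)$, and
$R_n(T,\calQ)=n^{-T/T_*(\calQ)+o(1)}$ if $T<T_*(\calQ)$.
\end{Theo}

The theorem covers the Gamma$(k,\lambda)$ family with $\lambda$ in a compact
subset of $\R_{++}$. No moment of $f$ is required. Large intensities make
$p_{f,q}$ more sensitive to $q$, but they also produce more observed jumps.

\begin{proof}[\bf Proof of Theorem~\ref{thm:unknown}]
The finiteness of $T_*(\calQ)$ follows from Lemma~\ref{lem:structure}(i) and
\eqref{eq:Tstar}. The first inequality in \eqref{eq:unknown} is immediate.

\medskip\noindent
\textbf{Step 1: Sensitivity to $q$.}
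Let $\ell(\xi):=\min(1,|\xi|)$, and let $\|\cdot\|_{\mathcal H}$ be the norm of
the separable space $\mathcal H:=L^2(\ell^{-2}M)$. Replace $\overline Q$ by the
indicator of $(0,z)$ in \eqref{eq:nu}, call the result $\nu_z$, and set
$\psi_z(\xi):=\int(1-e^{-\ii\xi x})\nu_z(x)\dd x$. As in
Lemma~\ref{lem:structure}(i), $\int x\nu_z=z/b$ and
$\int\nu_z\leq2/\sigma^2+z/b$. Hence $|\psi_z|\lesssim(1+z)\ell$ and
$\|\psi_z\|_{\mathcal H}\lesssim1+z$. Regarding $\Psi_q$ as the function
$\xi\mapsto\Psi_q(\ii\xi)$, we have $\Psi_q=\int\psi_zq(z)\dd z$.

By the Paley-Zygmund inequality, the functions $\overline Q$, and hence the
functions $\nu$, are bounded below on some interval $(0,z_0)$ by a positive
constant, uniformly over $\calQ$. Since
$\int_0^{z_0}(1-\cos\xi x)\dd x\gtrsim\ell(\xi)^2$, there is $\kappa>0$ such that
$\re\Psi_q\geq\kappa\ell^2$ for all $q\in\calQ$. For $q,q'\in\calQ$, it follows
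that
\[
|e^{-c\Psi_{q'}}-e^{-c\Psi_q}|\leq c\,|\Psi_{q'}-\Psi_q|\,e^{-\kappa c\ell^2}
\lesssim\sqrt c\,|\Psi_{q'}-\Psi_q|/\ell .
\]
The left-hand side is also at most $2$. Therefore
\begin{equation}\label{eq:sensitivity}
\|p_{c,q'}-p_{c,q}\|^2\lesssim\min\bigl(1,c\|\Psi_{q'}-\Psi_q\|_{\mathcal H}^2\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 2: A pooled estimator of $q$.}
Let $n_1:=\lfloor n/2\rfloor$ and $S:=C_1+\cdots+C_{n_1}$, and let $N'$ be the
total number of jumps of the first $n_1$ paths. Let $\overline\Psi$ be the
average of $\psi_z$ over the sizes $z$ of these jumps, with $\overline\Psi:=0$ if
$N'=0$. Given the intensities and the counts, the sizes are i.i.d.\ with
density $q$. The conditional expectation of
$\|\overline\Psi-\Psi_q\|_{\mathcal H}^2$ is thus $O(1/(1+N'))$.

Fix a sequence in $\calQ$ whose exponents are dense in
$\{\Psi_{q'}:q'\in\calQ\}\subset\mathcal H$. Let $\widehat q$ be its first term
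that minimizes $\|\Psi_{q'}-\overline\Psi\|_{\mathcal H}$ over $q'\in\calQ$ up to
$1/(1+N')$. Then $\Delta:=\|\Psi_{\widehat q}-\Psi_q\|_{\mathcal H}$ is at most
$2\|\overline\Psi-\Psi_q\|_{\mathcal H}+1/(1+N')$. Given $S$, the count $N'$ is
Poisson with mean $TS$, so that
\[
\E(\Delta^2\mid S)\lesssim\E\Bigl(\frac1{1+N'}\Bigm|S\Bigr)\leq\frac1{TS}.
\]
Let $C_0$ have density $f$ and be independent of the whole panel. By Jensen's
inequality, \eqref{eq:sensitivity} and exchangeability,
\begin{equation}\label{eq:exchange}
\E\|p_{f,\widehat q}-p_{f,q}\|^2\lesssim\E\min(1,C_0\Delta^2)
\lesssim\E\min\Bigl(1,\frac{C_0}S\Bigr)\leq2\,\E\frac{C_0}{C_0+S}=\frac2{n_1+1}.
\end{equation}

\medskip\noindent
\textbf{Step 3: The composite estimator.}
By sufficiency and convexity of the loss, for each term $q'$ of the sequence
there is an estimator of $p_{f,q'}$, based on $\lceil n/2\rceil$ counts, whose
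maximal risk is at most $R_{\lceil n/2\rceil}(T,q')+1/n$. Apply the one with
$q'=\widehat q$ to the last $\lceil n/2\rceil$ counts. These counts are
independent of $\widehat q$, and their law does not depend on $q$. The triangle
inequality and \eqref{eq:exchange} give the second inequality in
\eqref{eq:unknown}.

The upper rates now follow from Proposition~\ref{prop:upper}(i) and (ii), whose
constants are uniform over $\calQ$. The lower rates follow from
Lemma~\ref{lem:two} and from Theorem~\ref{thm:main}(ii), applied to densities
$q$ with $T_*(q)$ arbitrarily close to $T_*(\calQ)$.
\end{proof}

\section{Specialization to exponential and Erlang jumps}
\label{sec:gamma}

Gamma densities have exponential moments, so \eqref{eq:exact} applies to the
whole family considered in \cite{F}. We evaluate it in two cases.

\subsection{Exponential jumps}

\begin{coro}\label{cor:exp}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, let
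$q(z)=\lambda e^{-\lambda z}$. Then
\[
T_*=\frac\Lambda2=\frac{\log(2b)-\log(\lambda\sigma^2)}{2b-\lambda\sigma^2},
\]
with the value $1/(2b)$ when $\lambda\sigma^2=2b$. For $T<T_*$,
\[
R_n(T)\asymp
\begin{cases}
n^{-T/T_*}(\log n)^{-1/2-2a/\sigma^2},&\lambda\sigma^2\neq2b,\\
n^{-T/T_*}(\log n)^{-1},&\lambda\sigma^2=2b.
\end{cases}
\]
\end{coro}

\begin{proof}[\bf Proof of Corollary~\ref{cor:exp}]
With $r_t:=t\lambda+(1-t)\beta$, formula \eqref{eq:nu} gives
$\nu(x)=\frac2{\sigma^2}\int_0^1e^{-r_tx}\dd t$ and
$\Lambda=\frac2{\sigma^2}\int_0^1r_t^{-1}\dd t$, which has the stated value. Draw
$t\in[0,1]$ with density $2/(\sigma^2\Lambda r_t)$, and set $B:=r_t$ and
$X:=\ii\xi/(B+\ii\xi)$. Then $\Psi(\ii\xi)=\Lambda\E X$ and $\re X=|X|^2$.
Consequently,
\[
\rho(\xi)=\frac{\E|X|^2}{\Lambda|\E X|^2}
=\frac1\Lambda\Bigl(1+\frac{\E|X-\E X|^2}{|\E X|^2}\Bigr).
\]
Together with Lemma~\ref{lem:structure}(ii), this gives $\rho_*=1/\Lambda$.

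If $\lambda=\beta$, then $\rho$ is constant, and \eqref{eq:exact} gives the
second rate. Otherwise, the last fraction is continuous and positive for
$\xi\neq0$. It tends to $\Var(B^{-1})/(\E B^{-1})^2>0$ as $\xi\to0$, and it is
equivalent to $\Var(B)/\xi^2$ as $|\xi|\to\infty$. Hence
$\rho(\xi)-\rho_*\asymp(1+\xi^2)^{-1}$. For every fixed $K>0$, the substitution
$\xi=\sqrt L\,v$ shows that
$\int(1+\xi^2)^{-\alpha}e^{-KL/(1+\xi^2)}\dd\xi\asymp L^{1/2-\alpha}$. The first
rate follows from \eqref{eq:exact}.
\end{proof}

Thus $1/T_*$ is the logarithmic mean of $2b$ and $\lambda\sigma^2$. The values
$a=1$, $b=1.2$, $\sigma=0.35$ and $\lambda=4$ used in the simulations of
\cite{F} give $T_*\approx0.83$.

\subsection{An Erlang case}

For exponential jumps, the supremum in \eqref{eq:Tstar} is given by the limit
at high frequencies. The next case shows that it can instead come from
frequencies near zero, and that $T_*$ can exceed $\Lambda/2$.

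\begin{coro}\label{cor:erlang}
Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, let
$q(z)=\lambda^2ze^{-\lambda z}$ with $\lambda\sigma^2=2b$. Then $T_*=4/(5b)$,
whereas $\Lambda/2=3/(4b)$. For $T<T_*$,
\[
R_n(T)\asymp n^{-5bT/4}(\log n)^{-3/2}.
\]
\end{coro}

\begin{proof}[\bf Proof of Corollary~\ref{cor:erlang}]
Here $\nu(x)=(\lambda/b)(1+\lambda x/2)e^{-\lambda x}$, so $\Lambda=3/(2b)$. With
$v=u/\lambda$,
\[
\frac1{\Psi(u)}=\frac{2b(1+v)^2}{v(4+3v)}
=2b\Bigl(\frac13+\frac1{4v}-\frac1{12(4+3v)}\Bigr),\qquad
\rho(\xi)=\frac{2b}3\Bigl(1-\frac1{16+9\xi^2/\lambda^2}\Bigr).
\]
Hence $\rho_*=\rho(0)=5b/8$ and $\rho(\xi)-\rho_*\asymp\min(1,\xi^2)$. The
integral in \eqref{eq:exact} is therefore of order $n^{-5bT/4}L^{-1/2}$.
\end{proof}

\section*{General conclusion}

Under Assumptions~\ref{ass:pop} and~\ref{ass:par}, the consistency result of
\cite{F} for the stationary mean can be strengthened to a parametric rate for
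the entire stationary density at a fixed horizon. Over all intensity densities
on $(0,\infty)$, this is possible exactly when $T\geq T_*$. Below $T_*$, the
best exponent is $T/T_*$, and smoothness of the intensity density does not
improve it. For jump sizes with an exponential moment, an explicit estimator
matches the lower bound up to a constant.

We have not determined the logarithmic factor for heavy-tailed jump sizes.
The case of unknown $a$ and $b$, and that of discretely observed paths, are
also left open.

\appendix
\section{Proofs of the auxiliary lemmas}
\label{app:lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:structure}]
(i) The bounds on $\nu$ are immediate from \eqref{eq:nu}. Moreover,
\begin{equation}\label{eq:conv}
x\nu(x)=\frac2{\sigma^2}\int_0^x\overline Q(z)e^{-\beta(x-z)}\dd z .
\end{equation}
The Laplace transform of this convolution at $v>0$ is
$\frac2{\sigma^2}\frac{1-\calL q(v)}{v(\beta+v)}=\Psi'(v)$, and its integral is
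$2\mu_1/(\sigma^2\beta)=m_1$. Integrating over $v\in(0,u)$ gives the formula for
$\Psi$. Splitting the integral of $\nu$ at $x=1$ gives the bound on $\Lambda$.
Thus \eqref{eq:laplace} is the transform of a Gamma law convolved with a
compound Poisson law, and it remains valid for $\re u\geq0$.

(ii) For $\xi\neq0$, one has $\re\Psi(\ii\xi)=\int(1-\cos\xi x)\nu(x)\dd x>0$.
Hence $w$ is well defined and continuous, and $w(-\xi)=\overline{w(\xi)}$. By
the Cauchy-Schwarz inequality,
\[
|\Psi(\ii\xi)|^2\leq\Lambda\int_0^\infty|1-e^{-\ii\xi x}|^2\nu(x)\dd x
=2\Lambda\re\Psi(\ii\xi),
\]
so $\rho\geq1/(2\Lambda)$. By the Riemann-Lebesgue lemma, $w(\xi)\to1/\Lambda$ as
$|\xi|\to\infty$. Finally, $\Psi(\ii\xi)\sim\ii m_1\xi$ as $\xi\to0$. The
remaining assertions follow.

(iii) By \eqref{eq:conv}, $\nu$ has an exponential moment. Thus $\Psi$ is
holomorphic near $0$, with $\Psi(0)=0$ and $\Psi'(0)=m_1$. It follows that
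$w(\xi)+\ii/(m_1\xi)$ is analytic near $0$. Its real part is $\rho$. Its
imaginary part is odd, and hence is $O(|\xi|)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:osc}]
All constants in this proof depend only on $T$. The bound $V_j\leq1$ is trivial.
The derivative $\varphi'$ is monotone on $\R_{++}$, and
\[
\varphi'(y)=L\,\frac{y^2-v}{x^2+y^2},\qquad v:=\frac\zeta L-x^2 .
\]
If $|y^2-v|\geq d>0$ on an interval $I\subset(j-1,j)$, then
$|\varphi'|\geq Ld/(\theta^2+j^2)$ on $I$, and \eqref{eq:vdc} gives
\begin{equation}\label{eq:nonstat}
\Bigl|\int_Iye^{\ii\varphi(y)}\dd y\Bigr|\lesssim\frac{j^3}{Ld}.
\end{equation}
For an arbitrary interval $I\subset(j-1,j)$, the part where $|y^2-v|<d$
contributes at most $d$ to the integral, and the rest consists of at most two
intervals. Choosing $d=(j^3/L)^{1/2}$, we obtain
\begin{equation}\label{eq:V1}
V_j^2\lesssim j/L,\qquad j\geq1 .
\end{equation}

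Set $y_*:=\sqrt{\max(v,0)}$ and suppose that $|j-y_*|\geq2$. For $y\in(j-1,j)$,
one has $|y-y_*|\geq|j-y_*|/2$ and $y+y_*\geq j/2$. For $j=1$, the latter holds
because $y_*\geq3$. Hence $|y^2-v|\geq|y^2-y_*^2|\geq j|j-y_*|/4$, and
\eqref{eq:nonstat} yields
\begin{equation}\label{eq:V2}
V_j\lesssim\min\Bigl(1,\frac j{L|j-y_*|}\Bigr).
\end{equation}

We split $\sum_{j\leq n}V_j^2/j$ into three parts. At most four indices satisfy
$|j-y_*|<2$, and they contribute $O(1/L)$ by \eqref{eq:V1}. If
$|j-y_*|\geq\max(2,j/2)$, then $V_j\lesssim1/L$ by \eqref{eq:V2}, so these
indices contribute $O(L^{-2}(1+\log n))=O(1/L)$. The remaining indices satisfy
$2\leq|j-y_*|<j/2$, and hence $2y_*/3<j<2y_*$. By \eqref{eq:V2}, they contribute
at most a constant times
\[
\frac1{y_*}\int_0^\infty\min\Bigl(1,\frac{y_*}{Lt}\Bigr)^2\dd t=\frac2L .
\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:two}]
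Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the panel under $f_0$ and
$f_1$. By sufficiency, their $\chi^2$-divergence is that of the counts, which
is at most $(1+1/n)^n-1\leq e-1$. Their total variation distance is thus at
most $\sqrt{e-1}/2<2/3$. For every estimator, the larger of the two risks is at
least
\[
\frac12\int\bigl(\|\widehat p-p_{f_0}\|^2+\|\widehat p-p_{f_1}\|^2\bigr)
\dd(\mathbb P_0\wedge\mathbb P_1)\geq\frac1{12}\|p_{f_1}-p_{f_0}\|^2 .
\]
For the second assertion, take two densities $g_0,g_1$ on the given interval
with different finite means. The stationary means then differ, so
$p_{g_0}\neq p_{g_1}$. The densities $f_0:=(g_0+g_1)/2$ and
$f_1:=f_0+(g_1-g_0)/(2\sqrt n)$ satisfy $|\sfP f_1/\sfP f_0-1|\leq n^{-1/2}$ and
$\|p_{f_1}-p_{f_0}\|^2=\|p_{g_1}-p_{g_0}\|^2/(4n)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:packet}]
Unless stated otherwise, constants depend only on $T$. We show that $h$ is
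concentrated around $c_0:=Lj^2$ at the scale $\delta:=Lj$, and we take
\[
g(c):=\frac\delta{\pi(\delta^2+(c-c_0)^2)},\qquad c>0 .
\]
Since $c_0>0$, one has $1/2\leq\int_0^\infty g\leq1$.

\medskip\noindent
\textbf{Step 1: Bounds on $H$.}
Let $w=x+\ii y$ with $x\geq0$, and set $D:=|1+w-\ii j|\geq(1+(y-j)^2)^{1/2}$.
Then $|w-\ii j|\leq D$, $|w|\leq2jD$ and $|w^2+j^2|\leq3jD^2$. Write
$H(w)=e^{-Lw}G(w)$, so that $|G|=|w|/(jD^4)$ and $|G'|\leq9/D^4$. Define
\[
H_1(w):=w^2H'(w)-c_0H(w)=e^{-Lw}\bigl(w^2G'(w)-L(w^2+j^2)G(w)\bigr).
\]
Using $1\leq j\leq L$, we obtain
\begin{equation}\label{eq:H}
\frac{\delta|H(w)|}{|w|}=\frac{Le^{-Lx}}{D^4},\qquad
\frac{|H_1(w)|}{|w|}\leq\frac{21Le^{-Lx}}{D^2},\qquad
|H'(w)|\leq\frac{11Le^{-Lx}}{D^3}.
\end{equation}

\medskip\noindent
\textbf{Step 2: The function $h$.}
Set $F(s):=H(1/s)$ for $\re s>0$, so that $-F'(s)=w^2H'(w)$ with $w=1/s$. By
\eqref{eq:H} and $|w|\leq2jD$, both $F$ and $F'$ are $O(1/(1+|s|))$, with
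constants that may depend on $L$ and $j$. The Paley-Wiener theorem gives
$h\in L^2(\R_{++})$ with Laplace transform $F$. Applied to $-F'$, it also shows
that $c\mapsto ch(c)$ belongs to $L^2(\R_{++})$. Hence $h\in L^1(\R_{++})$ and
$\int h=\lim_{s\downarrow0}F(s)=0$.

The Laplace transform of $(c-c_0)h(c)$ is $H_1(1/s)$. Plancherel's theorem, the
substitution $s=1/(\ii y)$ and \eqref{eq:H} with $x=0$ give
\[
\int_0^\infty\bigl(\delta^2+(c-c_0)^2\bigr)|h(c)|^2\dd c
=\frac1{2\pi}\int_\R\frac{\delta^2|H(\ii y)|^2+|H_1(\ii y)|^2}{y^2}\dd y
\lesssim L^2 .
\]
By the Cauchy-Schwarz inequality,
$(\int|h|)^2\leq\int|h|^2/g\lesssim L^2/\delta=L/j$.

\medskip\noindent
\textbf{Step 3: The counts.}
For $|z|<1$, set $w=1/(T(1-z))$. This maps the unit disc onto
$\{\re w>\theta\}$, and
$z\frac{\mathrm d}{\mathrm dz}=(Tw^2-w)\frac{\mathrm d}{\mathrm dw}$. Therefore
\[
\sum_r\sfP h(r)z^r=H(w),\qquad
\sum_r(r-Tc_0)\sfP h(r)z^r=TH_1(w)-wH'(w).
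\]
Both functions are bounded on the disc by \eqref{eq:H}. On the unit circle,
$w=\theta+\ii y$ and $|\mathrm dz|=\mathrm dy/(T|w|^2)$. Parseval's identity and
\eqref{eq:H} with $x=\theta$ give
\begin{equation}\label{eq:counts}
\sum_r\bigl(\delta^2+(r-Tc_0)^2\bigr)|\sfP h(r)|^2\lesssim L^2e^{-2L\theta}=\frac{L^2}n .
\end{equation}
Finally, $\sfP g(r)=T^{-1}\E g(V)$, where $V$ is Gamma with shape $r+1$ and rate
$T$. Since $1\leq c_0\leq\delta^2$,
\[
\E(V-c_0)^2=T^{-2}\bigl((r+1-Tc_0)^2+r+1\bigr)\lesssim\delta^2+(r-Tc_0)^2 .
\]
Jensen's inequality for the convex function $t\mapsto1/(\delta^2+t)$ yields
$\sfP g(r)\gtrsim\delta/(\delta^2+(r-Tc_0)^2)$. Combining this with
\eqref{eq:counts}, we conclude that
$\sum_r|\sfP h(r)|^2/\sfP g(r)\lesssim L^2/(\delta n)=L/(jn)$.
\end{proof}

\section{Classical results from analysis}
\label{app:tools}

\paragraph{Van der Corput's lemma.}
Let $0\leq y_1<y_2$, and let $\varphi$ be a smooth real function on $(y_1,y_2)$
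such that $\varphi'$ is monotone and $|\varphi'|\geq\kappa>0$. Then
$|\int_{y_1}^{y_2}e^{\ii\varphi(y)}\dd y|\leq4/\kappa$; see
\cite[Chapter VIII, Section 1.2]{St}. Applying this on subintervals and
integrating by parts gives
\begin{equation}\label{eq:vdc}
\Bigl|\int_{y_1}^{y_2}ye^{\ii\varphi(y)}\dd y\Bigr|\leq\frac{8y_2}\kappa .
\end{equation}

\paragraph{The Paley-Wiener theorem.}
If $F$ is holomorphic on $\{\re s>0\}$ and
$\sup_{x>0}\int|F(x+\ii t)|^2\dd t<\infty$, then $F$ is the Laplace transform of
a unique $h\in L^2(\R_{++})$. Its boundary values satisfy
$\int|h|^2=\frac1{2\pi}\int|F(\ii t)|^2\dd t$; see \cite[Theorem 19.2]{Ru}.

\paragraph{Bessel functions and Laguerre polynomials.}
For $L>0$, $\re s>0$, $c\geq0$ and $l\in\mathbb N$,
\begin{equation}\label{eq:bessel}
\int_0^\infty e^{-st}\mathrm J_0(2\sqrt{Lt})\dd t=\frac{e^{-L/s}}s,\qquad
\Bigl|\frac{\mathrm d^l}{\mathrm dc^l}\mathrm J_0(2\sqrt{Lc})\Bigr|\leq\frac{L^l}{l!}.
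\end{equation}
The identity follows by integrating the power series. The inequality follows
from
$\frac{\mathrm d^l}{\mathrm dt^l}\mathrm J_0(2\sqrt t)=(-1)^lt^{-l/2}\mathrm J_l(2\sqrt t)$
and $|\mathrm J_l(x)|\leq(x/2)^l/l!$ for $x\geq0$. For $y\geq0$, the Laguerre
polynomial $\mathrm L_r$ satisfies
\begin{equation}\label{eq:laguerre}
\frac1{r!}\int_0^\infty e^{-t}t^r\mathrm J_0(2\sqrt{ty})\dd t=e^{-y}\mathrm L_r(y),
\qquad|\mathrm L_r(y)|\leq e^{y/2};
\end{equation}
see \cite[(5.4.1) and (7.21.3)]{Sz}.

\end{document}
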